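# Kernel-Based Q-Learning under Partial Coverage: A Polynomial-Time Approach for Long-Horizon Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Q-learning builds dynamic treatment regimes (DTRs) from health records. Without Bellman completeness, its known error bound grows exponentially with the number of stages and requires every treatment to have been possible for every patient. We remove both restrictions with an algorithm that runs in polynomial time for every bounded kernel. The structural assumption is that the Q-functions of all regimes lie in, or near, a ball of the kernel space. The learned regime competes with each regime that the records cover, with an error polynomial in the horizon and independent of the input dimension, feature dimension and effective dimension. The clinicians' policy may be unknown, deterministic or history dependent. For kernels of small effective dimension, a second polynomial-time algorithm attains the rate $n^{-1/2}$ up to logarithms under the same coverage condition.

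**Keywords:** Q-learning, dynamic treatment regimes, offline reinforcement learning, partial coverage, kernel methods

## 1. Introduction

Managing a chronic disease takes a long sequence of decisions, each adapted to the patient's response so far. A DTR is a rule for making these decisions, and it usually has to be learned from existing records. Wang, Wang and Lin (2023) studied Q-learning with kernel ridge regression (KRR) for this task, in batch and distributed form. They obtained the usual regression rate in the sample size. Their constant, however, grows at least exponentially with the horizon, and they confine their theory to problems with few stages.

A method for long-term care has to meet four demands.

- **Long horizons:** The number of records needed should grow polynomially with the number of stages.
- **Missing treatments:** Clinicians never give some treatments to some patients. It should be enough that the records cover one good regime.
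- **Rich hypothesis spaces:** Patient histories are high dimensional, so the effective dimension of a useful kernel can be comparable to the sample size. The kernel space also need not be closed under Bellman updates, a property called Bellman completeness.
- **Computation:** Training should take polynomial time, with no oracle for a nonconvex problem.

This paper gives an algorithm that meets all four.

### 1.1. Mathematical formulation

At stage $t=1,\dots,T$, a patient in state $S_t$ receives a treatment $A_t$ from a finite set $\mathcal A$ and has an outcome $R_t\in[0,1]$. State spaces are standard Borel. Write $X_t=(S_t,A_t)$. Given the past and $A_t$, the law of $(R_t,S_{t+1})$ depends only on $t$ and $X_t$, whoever chooses the treatments. The state may be the whole history or any summary with this property.

A regime $\pi$ is a sequence of randomized rules $\pi_t(a|s)$. Its value is $J(\pi)=E_\pi\sum_tR_t$. Write $f(s,\pi_t)=\sum_a\pi_t(a|s)f(s,a)$. The Q-functions take values in $[0,T]$ and satisfy $Q^\pi_{T+1}=0$ and

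$$Q_t^\pi(x)=E\big[R_t+Q^\pi_{t+1}(S_{t+1},\pi_{t+1})\mid X_t=x\big].\tag{1}$$

Telescoping (1) gives the performance difference identity (Kakade and Langford 2002):

$$J(\pi)-J(\pi')=\sum_{t=1}^TE_\pi\big[Q_t^{\pi'}(X_t)-Q_t^{\pi'}(S_t,\pi'_t)\big].\tag{2}$$

The data are $n$ independent records generated by an unknown policy, which may depend on the entire history. Let $P_t$ and $P_t^\pi$ be the laws of $X_t$ in the records and under $\pi$. The coverage coefficient of $\pi$ is

$$C_\pi=\max_t\int\Big(\frac{dP_t^\pi}{dP_t}\Big)^2dP_t\ \ge1,$$

with $C_\pi=\infty$ if a density does not exist.

We write $E$ for expectation over a new record with all learned objects fixed, and $\mathbf E$ for expectation over the training. By the Cauchy–Schwarz inequality,

$$E_\pi|f(X_t)|\le\sqrt{C_\pi\,E f(X_t)^2}.\tag{3}$$

### 1.2. Problem setting

Q-learning uses each fitted Q-function in the regression target of the preceding stage. Without completeness, every stage can multiply the error. Poorly covered treatments are normally avoided by subtracting a penalty from the Q-function, but the backup of a penalized Q-function need not belong to the hypothesis space.

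**Problem 1.** Without Bellman completeness, can a regime nearly as good as $\pi$ be learned in time and sample size polynomial in $T$ and $C_\pi$?

Pointwise confidence intervals are informative only when the effective dimension is small, so they cannot serve every kernel.

**Problem 2.** Can this be done for every bounded kernel, with no capacity condition?

**Problem 3.** When the effective dimension is small, can it be done at the rate $n^{-1/2}$?

### 1.3. Our contributions

We answer all three questions affirmatively when the kernel ball represents the Q-functions of all regimes.

- **Methodological novelty:** Our main algorithm never uses a fitted Q-function as a regression target. It propagates balancing weights forward through the stages. The weights have a fixed cap, and the regime is modified until capped weights suffice. A system of coupled kernel perceptrons finds the weights and the modification together.
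- **Theoretical novelty:** Theorem 1 shows that this method competes with all covered regimes simultaneously. Its error is polynomial in $T$ and dimension free, and it uses $O(|\mathcal A|n^{11/5})$ operations. Theorem 2 obtains the rate in Problem 3 from $T$ ridge regressions.

Section 2 reviews earlier results, Section 3 describes the algorithms, and Section 4 states their guarantees. All proofs are in the appendix.

## 2. Related Work and Comparisons

Finite-sample analysis of Q-learning for DTRs goes back to Murphy (2005). Her bounds, like those of Wang et al. (2023), assume that every treatment has probability at least $1/\mu$ and are exponential in $T$.

Pessimistic methods need coverage of only one regime. They rely on a linear transition model or on Bellman completeness (Jin et al. 2021, Zanette et al. 2021, Xie et al. 2021), or on a known class containing a density ratio (Zhan et al. 2022).

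Two lower bounds limit what can be expected without such assumptions. Foster et al. (2022) showed that representing all Q-functions is insufficient when transitions are sampled from an arbitrary distribution, even under full coverage. Liu et al. (2026, Theorem 1) showed that exponentially many trajectories in $T$ can be necessary even when the optimal Q-function is one of four known functions and the optimal regime has a bounded density ratio. Jia et al. (2024) proved a related bound for evaluation.

The closest positive results are those of Tkachuk et al. (2024, 2026), which build on the state-skipping technique of Weisz et al. (2023). They assume trajectory data, Q-functions of all regimes linear in $p$ features, and a bound $C_{\rm all}$ on the density ratios of *all* regimes. They need $\tilde O(C_{\rm all}^3T^7p^3/\varepsilon^2)$ records and give no efficient implementation. Zheng (2026) addresses computational efficiency under all-policy linear realizability. We have not been able to compare its conditions in detail with those of Theorem 2.

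| Work | Hypothesis space | Structural assumption | Coverage | Polynomial in $T$ | Efficient |
|---|---|---|---|---|---|
| Wang et al. | bounded kernel | optimal Q-function | all treatments | no | yes |
| Jin et al., Zanette et al. | linear | linear model or completeness | one regime | yes | yes |
| Tkachuk et al. | linear | all Q-functions | all regimes | yes | no |
| Theorem 1 | bounded kernel | all Q-functions | one regime | yes | yes |

We know of no published polynomial guarantee under this structural assumption with coverage of only one regime.

Several ingredients come from earlier work.

- Estimating values by weights that balance a function class follows Uehara et al. (2020). Giving up on regions of poor overlap follows Crump et al. (2009) and Li et al. (2018).
- Replacing a density by a bounded one that a class cannot distinguish from it is the dense model idea (Trevisan et al. 2009). Our perceptron analysis is the argument of Blackwell (1956).
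- The outer update is that of Even-Dar et al. (2009).
- The second algorithm uses thresholded pseudo-outcomes (Chakraborty et al. 2010), fallback to a baseline (Laroche et al. 2019), and matrix multiplicative weights (Arora and Kale 2007).

The new step is to construct one explicit regime that admits bounded balancing weights for many starting distributions at once, and to recover its Q-functions from those weights.

## 3. Kernel-Based Q-Learning under Partial Coverage

Let $K_t$ be a kernel on state–treatment pairs, with reproducing kernel Hilbert space $\mathcal H_t$ and feature map $\phi_t(x)=K_t(x,\cdot)$. Let $B$ be the radius in Assumption 2 below. We write $z^{\otimes2}$ for the operator $f\mapsto\langle z,f\rangle z$. Ties are broken by a fixed order.

### 3.1. Balanced kernel Q-learning (BKQ-DTR)

Suppose that $n\ge3T^4$, and set

$$d=\lfloor(n/(3T^4))^{1/5}\rfloor,\qquad k=T^3d^4,\qquad L=Td^{3/2},\qquad\eta=T^{-1}\sqrt{8\log|\mathcal A|/d}.$$

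The algorithm runs for $d$ rounds. Each round starts with a *proposal* regime $\rho$, initially uniform, and constructs a modified regime $\tilde\rho$.

Within a round, each record is augmented as follows. Draw $A'_t\sim\rho_t(\cdot|S_t)$, put $X'_t=(S_t,A'_t)$, and let $\bar X_t$ be $X_t$ or $X'_t$ according to a fair coin.

A *probe* $j$ is a sequence of weight functions $W_t^j$ used to measure one linear functional of $Q^{\tilde\rho}$. Probe $0$ measures the value and starts from $W_0^0\equiv1$. Put $\mathcal J_0=\{0\}$. For $t=1,\dots,T$, carry out the next three steps, each on fresh records.

- **Probe creation:** Let $\hat\Sigma_t$ be the average of $\phi_t(\bar X_t)^{\otimes2}$ over $d^2$ records. Let $v_t=(v_{t,1},\dots,v_{t,d})$ be its leading eigenfunctions, orthonormal in $\mathcal H_t$ and padded with zeros if necessary. Create the set $\mathcal P_t$ of $2d$ probes $j=(t,l,\pm)$. Their starting functions $w_j\ge0$ are the positive and negative parts of $v_{t,l}$. Put $\mathcal J_t=\mathcal J_{t-1}\cup\mathcal P_t$.

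- **Balancing:** Set $f_j^0=0$ for $j\in\mathcal J_t$. For $i=1,\dots,k$, define
$$F_i=\sum_{j\in\mathcal J_t}(f_j^{i-1})_+,\qquad u_{ij}=L\,\mathbf 1\{f_j^{i-1}>0\},\qquad\chi_i=\mathbf 1\{F_i=0\}.$$
Let $g_i(s,a)=(s,a)$ if $F_i(s,a)=0$. Otherwise let $g_i(s,a)=(s,\arg\min_{a'}F_i(s,a'))$. Read one record and put $f_j^i=f_j^{i-1}+Z_{ij}$, where
$$Z_{ij}=\begin{cases}W^j_{t-1}(X_{t-1})\,\phi_t(g_i(X'_t))-u_{ij}(X_t)\phi_t(X_t),&j\in\mathcal J_{t-1},\\ w_j(\bar X_t)\chi_i(\bar X_t)\,\phi_t(\bar X_t)-u_{ij}(X_t)\phi_t(X_t),&j\in\mathcal P_t.\end{cases}\tag{4}$$
After $k$ records, set
$$W_t^j=\frac1k\sum_iu_{ij},\qquad\kappa_t=\frac1k\sum_i\chi_i.$$
The rule $\tilde\rho_t$ draws $a\sim\rho_t(\cdot|s)$ and a uniform index $i$, and prescribes the treatment in $g_i(s,a)$.

- **Measurement:** Over $k$ records, compute the averages $\hat r_t^j$ of $W_t^j(X_t)R_t$ and $\hat G_t$ of $(\kappa_tv_tv_t^\top)(\bar X_t)$.

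The round ends with one more step.

- **Synthesis and iteration:** Put $\hat U^j=\sum_{t:\,j\in\mathcal J_t}\hat r_t^j$ and $y_{t,l}=\hat U^{(t,l,+)}-\hat U^{(t,l,-)}$. Let $\hat c_t$ minimize
$$c^\top\hat G_tc-2c^\top y_t\quad\text{over }\|c\|_2\le B,\tag{5}$$
to within $B^2/d$. Let $\hat Q_t$ be $\hat c_t^\top v_t$ clipped to $[0,T]$. The next proposal is proportional to $\rho_t(a|s)\exp(\eta\,\kappa_t(s,a)\hat Q_t(s,a))$.

The output $\hat\pi$ is the regime $\tilde\rho$ of the round with the largest $\hat U^0$. At most $3Tkd\le n$ records are used.

The function $\kappa_t$ is the probability that a proposed treatment is accepted. By construction,

$$0\le W_t^j\le L,\qquad\tilde\rho_t(a|s)\ge\kappa_t(s,a)\rho_t(a|s),\qquad1-\kappa_t\le\frac1L\sum_jW_t^j.\tag{6}$$

The last inequality makes rejection rare under the data distribution, and hence under every covered regime. The proposal itself may be rejected often.

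### 3.2. Anchored kernel ridge regression (AKRR-DTR)

The second algorithm uses the capacity bound $\mathcal N$ of Assumption 3 and a confidence level $\delta\in(0,1)$. Suppose that $n\ge2T$, and set

$$m=\lfloor n/(2T)\rfloor,\quad\iota=\log(5n/\delta),\quad\gamma=\frac1{40T},\quad\lambda=\frac{10\iota}\gamma,\quad\beta=2T\big(\sqrt\lambda B+T\sqrt{\mathcal N+\iota}\big).$$

Split the records into $2T$ blocks $D'_t,D_t$ of size $m$. Write $\|f\|_\Lambda^2=\langle f,\Lambda f\rangle$.

- **Anchoring:** For each $t$, start from the operator $Y_0=0$. For $i=1,\dots,m$, define
$$\alpha_i(s)=\arg\min_a\langle\phi_t(s,a),e^{Y_{i-1}}\phi_t(s,a)\rangle.$$
With the $i$th record of $D'_t$, update
$$Y_i=Y_{i-1}+\gamma\,\phi_t(S_t,\alpha_i(S_t))^{\otimes2}-\gamma(1+8\gamma)\,\phi_t(X_t)^{\otimes2}.$$
The *anchor* prescribes $\alpha_i(s)$ for a uniform $i$. Its mean feature is $\bar\phi_t(s)=m^{-1}\sum_i\phi_t(s,\alpha_i(s))$.

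- **Regression:** Put $\hat V_{T+1}=0$ and $\psi_t(s,a)=\phi_t(s,a)-\bar\phi_t(s)$. For $t=T,\dots,1$, compute
$$\Lambda_t=\lambda I+\sum_{D_t}\phi_t(X_t)^{\otimes2},\qquad\hat\theta_t=\Lambda_t^{-1}\sum_{D_t}\phi_t(X_t)\big(R_t+\hat V_{t+1}(S_{t+1})\big),$$
$$\Gamma_t(s)=\max_a\big(\langle\hat\theta_t,\psi_t(s,a)\rangle-\beta\|\psi_t(s,a)\|_{\Lambda_t^{-1}}\big)_+,\qquad\hat V_t=\langle\hat\theta_t,\bar\phi_t\rangle+\Gamma_t.\tag{7}$$

- **Decision-making:** If $\Gamma_t(s)>0$, prescribe the maximizer in (7). Otherwise follow the anchor.

All these operations can be carried out on Gram matrices, in time polynomial in $n$ and $|\mathcal A|$.

## 4. Theoretical Behaviors

The notation $\lesssim$ hides absolute constants only. In operation counts, a real arithmetic operation, an elementary function, a kernel evaluation and a random draw each cost one unit. An eigendecomposition has cubic cost.

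**Assumption 1.** Each $K_t$ is measurable, $\mathcal H_t$ is separable, $K_t(x,x)\le1$, and the constant function $1$ has norm at most $2$ in $\mathcal H_t$.

The last two conditions are normalizations. A bounded kernel can be rescaled and then replaced by $(1+K_t)/2$.

**Assumption 2.** There are a known $B\ge T$ and some $\zeta\ge0$ with the following property. For every regime $\pi$ and stage $t$, some $f\in\mathcal H_t$ satisfies $\|f\|\le B$ and $\|Q_t^\pi-f\|_\infty\le\zeta$.

This is the kernel version of the assumption of Tkachuk et al. (2024). It says nothing about the Bellman update of a general element of $\mathcal H_t$. It is stronger than representing only the optimal Q-function. That weaker condition cannot give a polynomial bound, by Liu et al. (2026), because four bounded functions lie in a ball for a kernel of rank four.

**Theorem 1.** Under Assumptions 1 and 2, BKQ-DTR uses $O(|\mathcal A|n^{11/5})$ operations. There is a random variable $\Xi\ge0$ such that

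$$J(\pi)-J(\hat\pi)\le\sqrt{C_\pi}\;\Xi$$

holds simultaneously for all regimes $\pi$ with $C_\pi<\infty$, and

$$\mathbf E\,\Xi\ \lesssim\ T\big(B+T\sqrt{\log|\mathcal A|}\big)\Big(\frac{T^4}n\Big)^{1/10}+T\sqrt{BT\zeta}.\tag{8}$$

For $\zeta=0$, expected error $\varepsilon$ therefore takes time and sample size polynomial in $T$, $B$, $C_\pi$, $|\mathcal A|$ and $1/\varepsilon$. This settles Problems 1 and 2. The algorithm does not need to know $\pi$, $C_\pi$, $\zeta$ or the clinicians' policy.

Only marginal distributions enter $C_\pi$. If the state is the whole history, the positivity condition of Wang et al. (2023) gives $C_\pi\le\mu^T$. With a Markov summary, $C_\pi$ can be independent of $T$. For example, $C_\pi\le c\mu$ if positivity holds and any two transition densities at a stage are within a factor $c$ of each other. The coefficient can also be finite when most treatments are never observed.

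The records may come from a mixture of any number of hospitals with different practices, since such a mixture is a history-dependent policy. Only the pooled records need to cover $\pi$.

The same construction evaluates a given regime. The evaluation result of Tkachuk et al. (2026) requires the clinicians' policy to be known and all regimes to be covered. The next statement needs neither.

**Corollary 1.** Under Assumptions 1 and 2, suppose that $T\zeta\le B$. One round of BKQ-DTR with proposal $\rho$ satisfies

$$\mathbf E|\hat U^0-J(\rho)|\lesssim TB\sqrt{C_\rho}\,(T^4/n)^{1/10}+T\zeta.$$

We do not claim that the exponent $1/10$ is optimal. For fixed $T$ under positivity, the rate of Wang et al. (2023) is faster. A capacity condition gives a better rate under partial coverage too.

**Assumption 3.** There is a known $\mathcal N\ge1$ such that $\operatorname{Tr}((\Sigma+I/n)^{-1}\Sigma)\le\mathcal N$ whenever $\Sigma=\int\phi_t^{\otimes2}d\nu$ for a stage $t$ and a probability measure $\nu$.

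A kernel of rank $p$ has $\mathcal N=p$. More generally, $\mathcal N=q+1$ is valid if all features lie within $n^{-1/2}$ of a $q$-dimensional subspace. By Taylor expansion, $\mathcal N$ is polylogarithmic in $n$ for a Gaussian kernel on a fixed bounded Euclidean set.

**Theorem 2.** Under Assumptions 1–3 with $\zeta=0$, with probability at least $1-\delta$, the output $\hat\pi$ of AKRR-DTR satisfies, simultaneously for all regimes $\pi$,

$$J(\pi)-J(\hat\pi)\ \lesssim\ T^3\sqrt{\frac{C_\pi\,\mathcal N\,(B^2+T\mathcal N)\log(5n/\delta)}n}.\tag{9}$$

This settles Problem 3. The order $n^{-1/2}$ is unavoidable already for one stage and two treatments. With $p$ features, (9) requires $\tilde O(C_\pi T^6p(B^2+Tp)/\varepsilon^2)$ records. Compared with Tkachuk et al. (2026), $C_\pi$ replaces $C_{\rm all}^3$ and the algorithm is efficient, although their bound depends on the norm only logarithmically.

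## 5. Conclusion

When a kernel ball represents the Q-functions of all regimes, a regime competitive with any covered one can be learned in polynomial time. This requires no positivity, Bellman completeness, model of the clinicians or bound on the dimension. Two questions remain open: whether the regression rate is attainable in polynomial time for every kernel under these assumptions, and whether the balancing step admits a parallel speed-up. The results are theoretical, and we have not tested the algorithms numerically.

## Appendix. Proofs

Sections A.1–A.3 concern one round of BKQ-DTR. Their bounds hold conditionally on all earlier rounds. In these sections we write $Q_t=Q_t^{\tilde\rho}$.

### A.1. Bounds of the imbalance

For a bounded function $f$, define

$$\delta_t^j(f)=\begin{cases}E[W^j_{t-1}(X_{t-1})f(S_t,\tilde\rho_t)]-E[(W_t^jf)(X_t)],&j\in\mathcal J_{t-1},\\ E[(w_j\kappa_tf)(\bar X_t)]-E[(W_t^jf)(X_t)],&j\in\mathcal P_t.\end{cases}$$

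Let $\mathbf E_{i-1}$ condition on everything before step $i$ of the balancing at stage $t$. Put $\Delta_t^j=k^{-1}\sum_i\mathbf E_{i-1}Z_{ij}$. Each step uses a fresh record, so (4) gives

$$\delta_t^j(f)=\langle\Delta_t^j,f\rangle\quad(f\in\mathcal H_t),\qquad\text{and hence}\quad|\delta_t^j(1)|\le2\|\Delta_t^j\|.\tag{10}$$

Bessel's inequality gives $\|v_t(x)\|_2\le1$. Therefore

$$\sum_{j\in\mathcal P_t}w_j^2\le1,\qquad\sum_{j\in\mathcal P_t}w_j\le\sqrt d.\tag{11}$$

Define the total imbalance, the total mass and the rejection probability by

$$e_t^2=\sum_{j\in\mathcal J_t}\|\Delta_t^j\|^2,\qquad M_t=\sum_{j\in\mathcal J_t}EW_t^j(X_t),\qquad\tau_t=E[1-\kappa_t(X_t)],$$

with $M_0=1$.

**Lemma 1.** For every $t$, we have $\mathbf Ee_t^2\lesssim1/(Td^2)$, $\mathbf EM_t\lesssim T\sqrt d$ and $\mathbf E\tau_t\lesssim1/d$.

**Proof.** In both cases of its definition, $g_i$ satisfies $F_i(g_i(s,a))=\min_{a'}F_i(s,a')$. Also $\chi_if_j^{i-1}\le0$ and $u_{ij}f_j^{i-1}=L(f_j^{i-1})_+$. Since $0\le W^j_{t-1}\le L$, and since $X_t$ and $X'_t$ have the same state,

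$$\sum_j\langle f_j^{i-1},Z_{ij}\rangle\le L\,F_i(g_i(X'_t))-L\,F_i(X_t)\le0.\tag{12}$$

Regard $Z_i=(Z_{ij})_j$ as an element of the product Hilbert space. Expanding the square and using (12) gives $\|\sum_iZ_i\|^2\le\sum_i\|Z_i\|^2$. The martingale $\sum_i(Z_i-\mathbf E_{i-1}Z_i)$ also has second moment at most $\sum_i\mathbf E\|Z_i\|^2$. Thus

$$\mathbf Ee_t^2\le4k^{-2}\sum_i\mathbf E\|Z_i\|^2.$$

Both scalar coefficients in (4) lie in $[0,L]$, so $\|Z_{ij}\|^2$ is at most $2L$ times their sum. Put $M=\max\{\sqrt d,\max_t\mathbf EM_t\}$, which is finite. By (11),

$$\mathbf Ee_t^2\le\frac{8L}k\,\mathbf E\big(M_{t-1}+\sqrt d+M_t\big)\le\frac{24LM}k.\tag{13}$$

Since $|\mathcal J_t|\le3Td$, (10) and (11) give $M_t\le M_{t-1}+\sqrt d+2\sqrt{3Td}\,e_t$. Summing over the stages and using (13),

$$M\le2T\sqrt d+\sqrt{288\,T^3dL/k}\,\sqrt M.$$

It follows that $M\le4T\sqrt d+288\,T^3dL/k\lesssim T\sqrt d$. Substitution in (13) bounds $\mathbf Ee_t^2$. Finally, (6) gives $\mathbf E\tau_t\le M/L\lesssim1/d$. ∎

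Inequality (12) has the same cap $L$ for incoming and outgoing weights. This is why nothing is multiplied from one stage to the next.

### A.2. Error decomposition for the probes

Put $U^0=J(\tilde\rho)$ and $b_0=1$. For $j\in\mathcal P_h$, put

$$U^j=E[(w_j\kappa_hQ_h)(\bar X_h)],\qquad b_j=E[(w_j\kappa_h)(\bar X_h)].$$

By (11), $\sum_{j\in\mathcal P_h}b_j^2\le1$.

**Lemma 2.** If $T\zeta\le B$, then $|\hat U^j-U^j|\le2T\zeta b_j+\xi_j$ for nonnegative random variables $\xi_j$ with $\mathbf E\sum_j\xi_j^2\lesssim TB^2/d^2$.

**Proof.** Sums over $t$ run over the stages with $j\in\mathcal J_t$. By (1),

$$E[(W_t^jQ_t)(X_t)]=E[W_t^j(X_t)R_t]+E[W_t^j(X_t)Q_{t+1}(S_{t+1},\tilde\rho_{t+1})].$$

Telescoping gives

$$U^j-\sum_tE[W_t^j(X_t)R_t]=\sum_t\delta_t^j(Q_t).\tag{14}$$

Put $a_j=\sum_t\|\Delta_t^j\|$. Each $\delta_t^j$ is a difference of two positive measures. By (10), both have mass at most $b_j+2a_j$. Approximating $Q_t$ as in Assumption 2, we bound the absolute value of (14) by

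$$Ba_j+2T\zeta(b_j+2a_j)\le5Ba_j+2T\zeta b_j.$$

This holds for every realization, so it does not matter that $Q_t$ depends on the data. By Lemma 1, $\mathbf E\sum_ja_j^2\le T\sum_t\mathbf Ee_t^2\lesssim T/d^2$.

Let $s_j=\hat U^j-\sum_tE[W_t^j(X_t)R_t]$. The measurement blocks are independent of each other and of this round's weights. Since $(W_t^j)^2\le LW_t^j$,

$$\mathbf E\sum_js_j^2\le\frac Lk\sum_t\mathbf EM_t\lesssim d^{-2}.$$

Take $\xi_j=5Ba_j+|s_j|$. ∎

### A.3. Bounds of the Q-function estimates

**Lemma 3.** Let $\varepsilon_t^2=E[(\kappa_t(\hat Q_t-Q_t)^2)(\bar X_t)]$. If $T\zeta\le B$, then

$$\mathbf E\sum_t\varepsilon_t^2\lesssim T(B^2/d+BT\zeta).$$

**Proof.** All functions in this proof are evaluated at $\bar X_t$. Put $G_t=E[\kappa_tv_tv_t^\top]$ and $y_t^*=E[\kappa_tv_tQ_t]$. Then

$$\ell_t(c):=E[\kappa_t(c^\top v_t-Q_t)^2]=c^\top G_tc-2c^\top y_t^*+E[\kappa_tQ_t^2].$$

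Clipping does not increase the error. Comparing $\ell_t$ with (5), we obtain for every $c$ with $\|c\|_2\le B$ that

$$\varepsilon_t^2\le\ell_t(c)+2B^2\|\hat G_t-G_t\|+4B\|y_t-y_t^*\|_2+B^2/d.\tag{15}$$

Let $f$ approximate $Q_t$ as in Assumption 2, and choose $c_l=\langle f,v_{t,l}\rangle$. The operator $\hat\Sigma_t$ has trace at most one, so its $(d+1)$st eigenvalue is at most $1/d$. With $\Sigma_t=E\phi_t(\bar X_t)^{\otimes2}$, it follows that

$$\ell_t(c)\le2\zeta^2+2B^2\big(1/d+\|\Sigma_t-\hat\Sigma_t\|\big).$$

Both $\hat\Sigma_t$ and $\hat G_t$ are averages of conditionally independent terms with Hilbert–Schmidt norm at most one. Hence $\mathbf E\|\hat\Sigma_t-\Sigma_t\|\le1/d$ and $\mathbf E\|\hat G_t-G_t\|\le k^{-1/2}\le1/d$.

Finally, $y^*_{t,l}=U^{(t,l,+)}-U^{(t,l,-)}$. Lemma 2 gives

$$\mathbf E\sum_t\|y_t-y_t^*\|_2\le\sqrt2\Big(2T^2\zeta+\sqrt T\Big(\mathbf E\sum_j\xi_j^2\Big)^{1/2}\Big)\lesssim T^2\zeta+TB/d.$$

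Sum (15) over $t$ and use $\zeta^2\le BT\zeta$. ∎

### A.4. Bounds of operator differences for AKRR-DTR

**Lemma 4.** Let $z_1,\dots,z_m$ be adapted random vectors in the unit ball of a separable Hilbert space. Put $H=\sum_iz_i^{\otimes2}$ and $\bar H=\sum_i\mathbf E_{i-1}z_i^{\otimes2}$. Each of the inequalities

$$H\preceq(1+\gamma)\bar H+(2\iota/\gamma)I,\qquad\bar H\preceq(1+\gamma)H+(2\iota/\gamma)I$$

fails with probability at most $2me^{-\iota}$.

**Proof.** Suppose first that the dimension is finite. For bounded adapted symmetric matrices $N_i$, Lieb's concavity theorem implies (Tropp 2011)

$$\mathbf E\operatorname{Tr}\exp\Big(\sum_iN_i-\sum_i\log\mathbf E_{i-1}e^{N_i}\Big)\le\operatorname{Tr}I.$$

Take $N_i=\sigma z_i^{\otimes2}$ with $\sigma=\pm\gamma$. Convexity gives $e^{N_i}\preceq I+(e^\sigma-1)z_i^{\otimes2}$. Hence $Y=\sigma H-(e^\sigma-1)\bar H$ satisfies $\mathbf E\operatorname{Tr}e^Y\le\operatorname{Tr}I$, and so

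$$\mathbf E\operatorname{Tr}(e^Y-I-Y)\le-\mathbf E\operatorname{Tr}Y\le m.$$

The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. Since $\iota\ge2$, Markov's inequality shows that $Y\preceq\iota I$ fails with probability at most $2me^{-\iota}$. The two claims follow from $(e^\gamma-1)/\gamma\le1+\gamma$ and $\gamma/(1-e^{-\gamma})\le1+\gamma$.

The bound does not involve the dimension. Projecting onto an increasing sequence of finite-dimensional subspaces gives the general case. ∎

**Lemma 5.** With probability at least $1-8Tme^{-\iota}$, we have for all $t$

$$\sum_{D_{t-1}}\bar\phi_t(S_t)^{\otimes2}\preceq e^{1/T}\Lambda_t,\qquad E\|\psi_t(X_t)\|^2_{\Lambda_t^{-1}}\le\frac{16\mathcal N}m.\tag{16}$$

Here $D_0$ is empty.

**Proof.** Fix $t$. For the $i$th record of $D'_t$, write $z_i=\phi_t(S_t,\alpha_i(S_t))$ and $z'_i=\phi_t(X_t)$. Put $\gamma'=\gamma(1+8\gamma)$.

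We take traces on the span of these $2m$ vectors. The increment $N=Y_i-Y_{i-1}$ satisfies

$$e^N\preceq I+N+N^2\preceq I+(\gamma+2\gamma^2)z_i^{\otimes2}-(\gamma'-2\gamma'^2)(z'_i)^{\otimes2}.$$

We have $\gamma+2\gamma^2\le\gamma'-2\gamma'^2$, and the definition of $\alpha_i$ gives $\langle z_i,e^{Y_{i-1}}z_i\rangle\le\langle z'_i,e^{Y_{i-1}}z'_i\rangle$. By the Golden–Thompson inequality,

$$\operatorname{Tr}e^{Y_i}\le\operatorname{Tr}(e^{Y_{i-1}}e^N)\le\operatorname{Tr}e^{Y_{i-1}}.$$

Thus $\operatorname{Tr}e^{Y_m}\le2m$, which implies $Y_m\preceq\iota I$.

Now consider the six operators

$$O_1=\sum_{D_{t-1}}\bar\phi_t(S_t)^{\otimes2},\qquad O_2=\sum_iE\phi_t(S_t,\alpha_i(S_t))^{\otimes2},\qquad O_3=\sum_iz_i^{\otimes2},$$

$$O_4=\sum_i(z'_i)^{\otimes2},\qquad O_5=mE\phi_t(X_t)^{\otimes2},\qquad O_6=\Lambda_t-\lambda I.$$

Outside an event of probability $8me^{-\iota}$, they satisfy

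$$O_l\preceq(1+8\gamma)O_{l+1}+(2\iota/\gamma)I\qquad(l=1,\dots,5).$$

For $l=3$, this follows from $Y_m\preceq\iota I$. For $l=2,4,5$, it follows from Lemma 4. For $l=1$, apply Lemma 4 conditionally on $D'_t$, and use Jensen's inequality in the form $mE\bar\phi_t(S_t)^{\otimes2}\preceq O_2$.

Chaining gives $O_l\preceq(1+8\gamma)^5\Lambda_t\preceq e^{1/T}\Lambda_t$ for every $l$. This proves the first claim. It also gives $O_l+\lambda I\preceq4\Lambda_t$. Since $\lambda/m\ge1/n$, Assumption 3 yields $\operatorname{Tr}(\Lambda_t^{-1}O_l)\le4\mathcal N$ for $l=2,5$. The second claim follows from $mE\psi_t(X_t)^{\otimes2}\preceq2(O_2+O_5)$. ∎

### A.5. Deriving generalization errors

**Proof of Theorem 1.** If $T\zeta>B$, take $\Xi=T$. Assume from now on that $T\zeta\le B$.

Fix a round and put $q_t=\kappa_t\hat Q_t$. Since $0\le Q_t\le T$, (6) gives

$$Q_t(s,a)-Q_t(s,\tilde\rho_t)\le(\kappa_tQ_t)(s,a)-(\kappa_tQ_t)(s,\rho_t)+T\big(1-\kappa_t(s,a)\big).$$

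The law of $\bar X_t$ is the average of the laws of $X_t$ and $X'_t$. Therefore, by (3) and Jensen's inequality, replacing $\kappa_tQ_t$ by $q_t$ in either of the first two terms changes its $E_\pi$-expectation by at most $\sqrt{2C_\pi}\,\varepsilon_t$. Also $E_\pi[1-\kappa_t(X_t)]\le\sqrt{C_\pi\tau_t}$. By (2),

$$J(\pi)-J(\tilde\rho)\le\sum_tE_\pi\big[q_t(X_t)-q_t(S_t,\rho_t)\big]+\sqrt{C_\pi}\sum_t\big(T\sqrt{\tau_t}+3\varepsilon_t\big).\tag{17}$$

Mark rounds by a superscript $(r)$. At each stage and state, the proposals are the exponential weights for the gains $q_t^{(r)}(s,\cdot)\in[0,T]$. For any such sequence of gains and any $a$, our choice of $\eta$ gives (Cesa-Bianchi and Lugosi 2006, Theorem 2.2)

$$\frac1d\sum_{r=1}^d\big[q_t^{(r)}(s,a)-q_t^{(r)}(s,\rho_t^{(r)})\big]\le T\sqrt{\frac{\log|\mathcal A|}{2d}}.$$

Average (17) over the rounds, and recall that the output maximizes $\hat U^0$. Since $C_\pi\ge1$, the first inequality of the theorem holds with

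$$\Xi=T^2\sqrt{\frac{\log|\mathcal A|}{2d}}+\frac1d\sum_{r,t}\Big(T\sqrt{\tau_t^{(r)}}+3\varepsilon_t^{(r)}\Big)+2\max_r\big|\hat U^{0,(r)}-U^{0,(r)}\big|.$$

This variable does not depend on $\pi$. By Lemmas 1 and 3, the middle term has expectation $\lesssim TB/\sqrt d+T\sqrt{BT\zeta}$. By Lemma 2, the maximum is at most $2T\zeta+(\sum_r(\xi_0^{(r)})^2)^{1/2}$, which has expectation $\lesssim T\zeta+B\sqrt{T/d}$. Now (8) follows from $T\zeta\le\sqrt{BT\zeta}$ and $d^{-1/2}\lesssim(T^4/n)^{1/10}$.

It remains to count operations. In one stage of one round, all the functions $f_j^i$ are kernel expansions on a common set of at most $3k$ points. Running sums give all their values at a point in $O(kTd)=O(n)$ operations. The same cost covers $W_t^j$, $\kappa_t$, $v_t$ and $\hat Q_t$ at that point.

Each record is used at a single stage. Including the computation of the proposal, it needs $O(d|\mathcal A|)$ such evaluations. The total is $O(|\mathcal A|dn^2)=O(|\mathcal A|n^{11/5})$. The eigendecompositions cost $O(Td^7)$ in all, and each problem (5) takes $O(d)$ projected gradient steps. These costs are within the same bound. ∎

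**Proof of Corollary 1.** By (6), the total variation distance between $\rho_t(\cdot|s)$ and $\tilde\rho_t(\cdot|s)$ is at most $(1-\kappa_t)(s,\rho_t)$. Then (2) and (3) give

$$|J(\rho)-J(\tilde\rho)|\le T\sum_t\sqrt{C_\rho\tau_t}.$$

Apply Lemma 1 to this sum and Lemma 2 to probe $0$. ∎

**Proof of Theorem 2.** We define an auxiliary regime $\pi^\circ$ backward in time. Its rules after stage $t$ determine its Q-function $\theta_t\in\mathcal H_t$, with $\|\theta_t\|\le B$. Let $\pi_t^\circ(\cdot|s)$ mix the anchor with a maximizer of $\theta_t(s,\cdot)$, in the proportion that gives the value

$$V_t^\circ(s)=\min\big\{\langle\theta_t,\bar\phi_t(s)\rangle+\Gamma_t(s),\ \max_a\theta_t(s,a)\big\}.\tag{18}$$

This is possible because $\Gamma_t\ge0$. The functions $\theta_t$ and $V^\circ_{t+1}$ do not depend on $D_t$.

Condition on these two functions and on the points $X_t$ in $D_t$. The residuals $\epsilon=R_t+V^\circ_{t+1}(S_{t+1})-\theta_t(X_t)$ are then independent and centered. Each lies in an interval of length $T$, so they are $T/2$-subgaussian.

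We use the following bound of Hsu et al. (2012). For a centered $\sigma$-subgaussian vector $\epsilon$ and a matrix $N\succeq0$, with probability at least $1-e^{-\iota}$,

$$\epsilon^\top N\epsilon\le\sigma^2\big(\operatorname{Tr}N+2\sqrt{\iota\operatorname{Tr}N^2}+2\iota\|N\|\big).$$

Apply it to the Gram matrix of the vectors $\Lambda_t^{-1/2}\phi_t(X_t)$, which has norm at most one and trace at most $\mathcal N$. We obtain

$$\Big\|\sum_{D_t}\epsilon\,\phi_t(X_t)\Big\|_{\Lambda_t^{-1}}\le T\sqrt{\mathcal N+\iota}.\tag{19}$$

Both (16) and (19) hold for all $t$ with probability at least $1-(8Tm+T)e^{-\iota}\ge1-\delta$. We work on this event.

We show by backward induction that $h_t:=\|\hat\theta_t-\theta_t\|_{\Lambda_t}\le\beta$, starting from $h_{T+1}=0$. If $h_{t+1}\le\beta$, then (7) shows that the first term attains the minimum in (18) at stage $t+1$. Hence

$$\hat V_{t+1}-V^\circ_{t+1}=\langle\hat\theta_{t+1}-\theta_{t+1},\bar\phi_{t+1}\rangle.$$

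The nonlinear term $\Gamma_{t+1}$ has cancelled. Consequently

$$\Lambda_t(\hat\theta_t-\theta_t)=-\lambda\theta_t+\sum_{D_t}\phi_t(X_t)\Big(\epsilon+\langle\hat\theta_{t+1}-\theta_{t+1},\bar\phi_{t+1}(S_{t+1})\rangle\Big).$$

For any real coefficients $c$ indexed by $D_t$, we have $\|\sum_{D_t}c\,\phi_t(X_t)\|_{\Lambda_t^{-1}}\le\|c\|_2$. Together with (16) and (19), this gives

$$h_t\le\sqrt\lambda B+T\sqrt{\mathcal N+\iota}+e^{1/(2T)}h_{t+1}.$$

Unrolling the recursion yields $h_t\le e^{1/2}\beta/2\le\beta$, which completes the induction.

It follows that $V_t^\circ=\langle\theta_t,\bar\phi_t\rangle+\Gamma_t$ for all $t$. By (7), we then have for all $s$ and $a$

$$\theta_t(s,\hat\pi_t)\ge V_t^\circ(s),\qquad\theta_t(s,a)-V_t^\circ(s)\le2\beta\|\psi_t(s,a)\|_{\Lambda_t^{-1}}.$$

By (2), the first inequality implies $J(\hat\pi)\ge J(\pi^\circ)$. By (2), (3) and (16), the second implies

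$$J(\pi)-J(\pi^\circ)\le8\beta T\sqrt{C_\pi\mathcal N/m}.$$

Finally, $m\ge n/(4T)$ and $\beta\lesssim T^{3/2}\sqrt{(B^2+T\mathcal N)\iota}$, which gives (9). ∎
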